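\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\title{Envy-Free Scheduling with Payments\\ for Subadditive Costs and Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much worse a schedule on $m$ machines must become if it is to be made envy-free with payments. For additive costs and the makespan, the loss is known to be $O(\log m)$. We determine the loss, up to an absolute constant factor, for monotone subadditive costs and every symmetric norm of the loads. It is $\Theta(\log m)$ for the makespan and $\Theta(\min\{q,\log m\})$ for the $\ell_q$ norm. In general it is governed by the norm of the dual Hardy operator. One mechanism gives all of these upper bounds: it converts any given allocation into an exactly envy-free outcome in polynomial time, using value queries and no knowledge of the objective. For budget-additive costs, the loss in makespan is exactly the harmonic number $H_m$. For additive costs, the same operator determines, up to a constant factor, how large individually rational envy-free payments must be. Finally, for submodular costs, relaxing envy-freeness to EF1, to EFX, or by a constant factor improves the loss by at most a constant factor.
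\end{abstract}

\section{Introduction}

A set $[n]$ of indivisible jobs is to be divided among a set $[m]$ of machines. Machine $i$ incurs a cost $c_i(S)$ for processing the set $S$, and the cost of the set it receives is its \emph{load}. Schedules are compared by a norm of the load vector. The best-known objective is the largest load, or \emph{makespan}~\cite{LST90}. The $\ell_q$ norms and the sum of the $k$ largest loads interpolate between the makespan and the total cost.

When machines are agents and jobs are chores, the schedule should also be fair. An outcome with payments is \emph{envy-free} if no machine prefers the jobs and payment of another machine to its own. Such outcomes always exist, but they may be badly balanced. For additive costs, Cohen, Feldman, Fiat, Kaplan, and Olonetsky~\cite{CFFKO12} showed that envy-freeness increases the optimal makespan by a factor of $O(\log m)$, and sometimes by $\Omega(\log m/\log\log m)$. Feldman, Garg, Narayan, and Ponitka~\cite{FGNP25} showed that the weaker requirement of proportionality costs a factor of exactly $3/2$. They also asked whether relaxations of envy-freeness allow a constant factor.

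These results concern one objective and one class of costs. Costs are often not additive: jobs share setups, deliveries share routes, and a machine may be able to outsource its whole workload for a flat fee. The logarithmic bound of~\cite{CFFKO12} superimposes several envy-free schedules, and this step relies on additivity. We are not aware of any earlier sublinear bound for subadditive costs. Nor are we aware of a bound independent of $m$ for any $\ell_q$ norm with $1<q<\infty$, even for additive costs. We therefore ask:

\begin{center}
For subadditive costs and an arbitrary symmetric norm of the loads,\\ what is the price of envy-freeness?
\end{center}

\subsection{Our Results}

The answer depends on one parameter of the norm. Call $b\in\R^m$ \emph{sorted} if $b_1\ge\dots\ge b_m\ge0$. For a symmetric norm $f$ on $\R^m$, define
\[
(Qb)_k=\sum_{j=k}^m\frac{b_j}{j}
\qquad\text{and}\qquad
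\kappa(f)=\max_{b\ne0\text{ sorted}}\frac{f(Qb)}{f(b)}.
\]
The map $Q$ is the dual Hardy operator. Write $H_m=1+1/2+\dots+1/m$. Then $\kappa(f)$ equals $H_m$ for the makespan and $1+H_m-H_k$ for the sum of the $k$ largest loads, and it is $\Theta(\min\{q,H_m\})$ for the $\ell_q$ norm (Lemma~\ref{lem:values}). Table~\ref{tab:bounds} collects our bounds. All cost functions in this paper are monotone.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|l|}
\hline
& \multicolumn{2}{c|}{\textbf{Maximum norm}} & \multicolumn{2}{c|}{\textbf{Symmetric norm $f$}} & \\
& Upper & Lower & Upper & Lower & \\ \hline
Submodular or subadditive costs & $3H_m$ & $H_m$ & $3\kappa(f)$ & $\kappa(f)/4$ & Theorems~\ref{thm:upper}--\ref{thm:budget}\\
Budget-additive costs & $H_m$ & $H_m$ & $\kappa(f)$ & -- & Theorem~\ref{thm:budget}\\
Arbitrary monotone costs & $m$ & $m$ & -- & -- & Remark~\ref{rem:monotone}\\ \hline
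Payments, for additive costs & $H_m$ & $H_m$ & $32\kappa(f)$ & $\kappa(f)/4$ & Theorem~\ref{thm:payments}\\ \hline
\end{tabular}
\caption{The price of envy-freeness. The first three rows compare the loads with the optimal loads. The last row compares individually rational payments with the optimal loads.}
\label{tab:bounds}
\end{table}

Our main result is obtained with the Pairing Mechanism (Algorithm~\ref{alg:pairing}).

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Given value oracles for subadditive costs and any allocation $B$, one can compute in polynomial time an envy-free and individually rational outcome $(A,p)$ whose load vector satisfies
\[
f(L(A))\le 3\kappa(f)\cdot f(L(B))
\]
for all symmetric norms $f$ simultaneously. The total cost of $A$ is at most that of $B$, and no payment exceeds $3H_m$ times the makespan of $B$.
\end{restatable}

Taking $B$ to be optimal for $f$ gives an envy-free $3\kappa(f)$-approximation. This is tight up to a constant factor for each individual norm.

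\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For every $m$ and every symmetric norm $f$ on $\R^m$, no envy-free mechanism for submodular instances gives a $\beta$-approximation for $f$ with $\beta<\kappa(f)/4$.
\end{restatable}

For budget-additive costs, which include additive costs, we remove the factor $3$ and find the exact price for the makespan.

\begin{restatable}{theorem}{thmbudget}\label{thm:budget}
For explicitly given budget-additive costs, Theorem~\ref{thm:upper} holds with $3$ replaced by $1$. For every $m$, the price of envy-freeness for the makespan over budget-additive instances is exactly $H_m$.
\end{restatable}

In particular, on unrelated machines, exact envy-freeness costs a factor of at most $q$ in the $\ell_q$ norm, however many machines there are. We do not claim that $\kappa(f)$ is tight for the loads of additive instances. It is, however, the right quantity for their payments.

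\begin{restatable}{theorem}{thmpayments}\label{thm:payments}
Let $f$ be a symmetric norm on $\R^m$. Let $\beta^*$ be the infimum of all $\beta$ such that every additive instance $c$ has an envy-free and individually rational outcome $(A,p)$ with $f(p)\le\beta\cdot\opt_f(c)$. Then $\kappa(f)/4\le\beta^*\le32\kappa(f)$. For the maximum norm, $\beta^*=H_m$.
\end{restatable}

Lastly, we consider the relaxations proposed in~\cite{FGNP25}. The questions there were posed for additive costs, which the next theorem does not address. It shows that the answers are negative once additive costs may be capped.

\begin{restatable}{theorem}{thmrelax}\label{thm:relax}
Consider mechanisms that are EF1, EFX, or $\alpha$-envy-free for some $\alpha\in(0,1)$. Let $\theta=1$ in the first two cases and $\theta=\alpha/(8\ln\lceil2/\alpha\rceil)$ in the third. No such mechanism approximates the makespan over budget-additive instances within a factor below $\theta H_m$. No such mechanism approximates a symmetric norm $f$ over submodular instances within a factor below $\theta\kappa(f)/4$.
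\end{restatable}

\subsection{Our Techniques}

We control loads and payments through one quantity: the total cost that can be saved by discarding $k$ bundles and permuting the rest. The case $k=0$ decides whether envy-free payments exist. The case $k=1$ determines the largest payment needed. For general $k$, it bounds the sum of the $k$ largest loads.

The Anti-Diagonal Mechanism of~\cite{FGNP25} achieves proportionality while giving each machine at most two bundles of the initial allocation. We show that allocations of this form suffice for exact envy-freeness. The restriction does not refer to the identity of a machine, so it survives any permutation of the bundles. A cheapest allocation that obeys it can therefore be made envy-free, whatever the costs are.

It remains to show that discarded bundles can be put back cheaply. We return a missing initial bundle to its original machine. If that machine already holds two, we evict one of them and continue, as in cuckoo hashing~\cite{PR04}. The possible eviction sequences form disjoint binary trees, so a random sequence meets only logarithmically many of the $r$ most expensive bundles, for every $r$. This is where the operator $Q$ comes from.

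For additive costs we keep the approach of~\cite{CFFKO12}, which superimposes minimum-cost matchings, but we choose the size of each matching by a harmonic potential. The lower bounds use machines with speeds $1,1/2,\dots,1/m$ and a common cap. They are transferred to other norms by a dilation argument in the spirit of Boyd~\cite{Boyd69}.

\subsection{Related Works}

\paragraph{Fair Scheduling With Payments.}
Envy-free makespan minimization was introduced by Hartline et al.~\cite{HIMSZ08}, who proved bounds of $2-1/m$ and $(m+1)/2$ for additive costs. The closest works to ours are~\cite{CFFKO12}, whose upper bound is $e(\ln m+1)$, and~\cite{FGNP25}. An $\Omega(\log m)$ lower bound for additive costs was claimed in~\cite{FL12}, but~\cite{FGNP25} reports an error in its proof. We do not use it.

\paragraph{Fair Division With Subsidies.}
The allocations that can be made envy-free were characterized in~\cite{Aragones95,HIMSZ08,HS19}. The subsidy literature bounds payments in terms of the largest marginal value of an item~\cite{HS19,BDNSV20}. For monotone goods, Dupr\'e la Tour, Mackenzie, and Suzuki~\cite{DMS27} recently obtained a logarithmic subsidy per agent. Our benchmark is the optimal schedule, and a marginal cost can be arbitrarily larger than that benchmark. Subadditive chores without payments are studied in~\cite{LWZ22}.

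\paragraph{Minimum-Norm Load Balancing.}
Without fairness constraints, additive instances admit a polynomial-time $2$-approximation for every fixed $\ell_q$ norm~\cite{AE05}, and a constant-factor approximation for symmetric norms~\cite{CS19}. For submodular costs, polynomially many value queries cannot approximate the makespan within $o(\sqrt{n/\log n})$~\cite{SF11}. This is why Theorem~\ref{thm:upper} takes an allocation as input.

\section{Preliminaries}

\subsection{Job Scheduling}

An instance consists of monotone functions $c_i:2^{[n]}\to\R_{\ge0}$ with $c_i(\emptyset)=0$, one for each $i\in[m]$.

\begin{definition}[Classes of costs]
The function $c_i$ is
\begin{itemize}
\item \emph{subadditive} if $c_i(S\cup T)\le c_i(S)+c_i(T)$ for all $S,T$;
\item \emph{submodular} if $c_i(S\cup T)+c_i(S\cap T)\le c_i(S)+c_i(T)$ for all $S,T$;
\item \emph{budget-additive} if $c_i(S)=\min\{\Lambda_i,\sum_{j\in S}a_{i,j}\}$ for some $a_{i,j}\ge0$ and a \emph{cap} $\Lambda_i\in[0,\infty]$;
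\item \emph{additive} if it is budget-additive with $\Lambda_i=\infty$.
\end{itemize}
Each of these classes contains the next.
\end{definition}

A \emph{partial allocation} $A=(A_1,\dots,A_m)$ consists of disjoint, possibly empty, bundles of jobs. It is an \emph{allocation} if the bundles cover $[n]$. Its load vector is $L(A)=(c_i(A_i))_{i\in[m]}$ and its total cost is $c(A)=\sum_ic_i(A_i)$. An \emph{outcome} is an allocation together with payments $p\in\R^m$. A \emph{mechanism} assigns an outcome to each instance in a class. Truthfulness is not required.

A norm on $\R^m$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. Let $\opt_f(c)$ be the minimum of $f(L(A))$ over all allocations.

\begin{definition}[Approximation]
A mechanism gives a \emph{$\beta$-approximation} for $f$, where $\beta\ge1$, if its allocation satisfies $f(L(A))\le\beta\cdot\opt_f(c)$ on every instance $c$ in the class with $m$ machines and any number of jobs.
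\end{definition}

Let $\tp_k(x)$ denote the sum of the $k$ largest coordinates of a nonnegative vector $x$. We use Ky Fan's dominance principle~\cite[Chapter~IV]{Bhatia97}: if $x,y\ge0$ and $\tp_k(x)\le\tp_k(y)$ for all $k\in[m]$, then $f(x)\le f(y)$ for every symmetric norm $f$. For sorted $b$, the vector $Qb$ is sorted, and we write
\begin{equation}\label{eq:T}
T_k(b)=\tp_k(Qb)=\sum_{j=1}^m b_j\min\{1,k/j\}.
\end{equation}
Consequently, for $x\ge0$ and $\gamma>0$,
\begin{equation}\label{eq:fan}
\tp_k(x)\le\gamma T_k(b)\text{ for all }k\in[m]
\quad\Longrightarrow\quad
f(x)\le\gamma\kappa(f)f(b)\text{ for all symmetric norms }f.
\end{equation}

\begin{lemma}\label{lem:values}
We have $\kappa(\tp_k)=1+H_m-H_k$. For $q\ge1$, we have $\min\{q,H_m\}/e\le\kappa(\ell_q)\le\min\{q,H_m\}$.
\end{lemma}
\begin{proof}
For $j>k$ we have $b_j\le\tp_k(b)/k$. So~\eqref{eq:T} gives $T_k(b)\le(1+H_m-H_k)\tp_k(b)$, with equality for the all-ones vector.

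The inequality $\|Qb\|_q\le q\|b\|_q$ is the dual form of Hardy's inequality~\cite[Theorem~331]{HLP52}; for $q=1$ it follows from~\eqref{eq:T}. Also, $Qb\le H_mb$ coordinatewise for sorted $b$. For the lower bound, let $b$ consist of $N=\min\{m,\lfloor e^q\rfloor\}$ ones followed by zeros. Then $\|b\|_q\le e$ and $\|Qb\|_q\ge H_N\ge\min\{q,H_m\}$.
\end{proof}

\subsection{Fairness Notions}\label{sec:notions}

The following definitions also apply to partial allocations.

\begin{definition}[Envy-freeness and individual rationality]
The pair $(A,p)$ is \emph{envy-free} if $c_i(A_i)-p_i\le c_i(A_j)-p_j$ for all $i,j\in[m]$. It is \emph{individually rational} if $p_i\ge c_i(A_i)$ for all $i$.
\end{definition}

\begin{definition}[Relaxations]
Following~\cite{FGNP25}, the pair $(A,p)$ is \emph{$\alpha$-envy-free} if $\alpha c_i(A_i)-p_i\le c_i(A_j)-p_j$ for all $i,j$. It is \emph{EF1} if for all $i,j$ with $A_i\ne\emptyset$, some job $g\in A_i$ satisfies $c_i(A_i\setminus\{g\})-p_i\le c_i(A_j)-p_j$, and machines with empty bundles envy no one. \emph{EFX} is defined in the same way with ``every job'' in place of ``some job''.
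\end{definition}

A mechanism has one of these properties if all of its outcomes do. The \emph{price of envy-freeness} for $f$ over a class is the infimum of all $\beta$ for which some envy-free mechanism gives a $\beta$-approximation.

\section{A Characterization of Bounded Envy-Free Payments}

\begin{definition}[Savings]
A \emph{$k$-rearrangement} of a partial allocation $A$ is obtained by replacing at most $k$ of its bundles with the empty set and then permuting the $m$ bundles among the machines. Let $\Delta_k(A)$ be the maximum of $c(A)-c(X)$ over all $k$-rearrangements $X$ of $A$.
\end{definition}

A best $k$-rearrangement is given by a minimum-cost matching of size $m-k$ between bundles and machines, so it can be found in polynomial time. Discarding the bundles of the $k$ most loaded machines shows that
\begin{equation}\label{eq:top}
\tp_k(L(A))\le\Delta_k(A).
\end{equation}

The condition $\Delta_0(A)=0$ is known as \emph{local efficiency}. The next lemma is a quantitative form of the characterization in~\cite{Aragones95,HIMSZ08}, and it is proved by the usual longest-path argument.

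\begin{lemma}\label{lem:char}
A partial allocation $A$ admits envy-free and individually rational payments with $\max_ip_i\le\lambda$ if and only if $\Delta_0(A)=0$ and $\Delta_1(A)\le\lambda$. In that case, such payments can be computed in polynomial time, with $p_i=0$ whenever $A_i=\emptyset$.
\end{lemma}
\begin{proof}
Suppose that such payments exist, and let $u_i=p_i-c_i(A_i)\ge0$. Envy-freeness says that $c_i(A_j)\ge p_j-u_i$ for all $i,j$. Hence every permutation of the bundles costs at least $\sum_jp_j-\sum_iu_i=c(A)$. A rearrangement that discards $A_k$ costs at least $\sum_{j\ne k}p_j-\sum_iu_i\ge c(A)-\lambda$.

For the converse, give each arc $j\to i$ between machines the weight $c_j(A_j)-c_i(A_j)$. Since $\Delta_0(A)=0$, no cycle has positive weight. Let $u_i\ge0$ be the largest weight of a walk, possibly of length zero, that ends at $i$. This weight is attained by a simple path. Set $p_i=c_i(A_i)+u_i$. Then
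\[
u_i\ge u_j+c_j(A_j)-c_i(A_j)=p_j-c_i(A_j),
\]
which is envy-freeness. Now discard $A_i$ and move every other bundle on the path one step forward. This saves exactly $p_i$, so $p_i\le\Delta_1(A)$. If $A_i=\emptyset$, the operation is a permutation, so $p_i\le\Delta_0(A)=0$.
\end{proof}

\section{Envy-Free Mechanisms}

Our mechanisms start from an allocation $B$. We set $b_j=c_j(B_j)$, number the machines so that $b$ is sorted, and write $T_k$ for $T_k(b)$. We call $B_1,\dots,B_m$ \emph{blocks}. Blocks are never split, and they keep their labels even when they are empty.

\subsection{Subadditive Instances}

A \emph{pairing} assigns some of the blocks to machines, with at most two blocks on each machine. It is \emph{complete} if it assigns all $m$ blocks. We view a pairing as a partial allocation. The main step is to show that a pairing with few missing blocks can be completed cheaply.

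\begin{lemma}\label{lem:insert}
Let the costs be subadditive, let $k\in[m]$, and let $X$ be a pairing with at most $2k$ missing blocks. One can compute in polynomial time a complete pairing $Y$ with
\[
c(Y)\le c(X)+\frac{2}{\ln2}\cdot T_k.
\]
\end{lemma}
\begin{proof}
Call a machine \emph{full} if it holds two blocks in $X$. Define a directed graph on $[m]$ with an arc $i\to j$ whenever machine $i$ is full and holds $B_j$. Every vertex has in-degree at most one. Call $j$ a \emph{root} if $B_j$ is missing. Roots have in-degree zero, so the vertices reachable from the roots form vertex-disjoint rooted trees, one for each root. In these trees, every full machine has exactly two children and every other machine is a leaf.

Choose one root-to-leaf path in each tree, and let $P$ be the set of vertices on these paths. For each $j\in P$, move $B_j$ to machine $j$, and call the result $Y$. On a path $j_0,\dots,j_h$, machine $j_t$ gains $B_{j_t}$, and it loses $B_{j_{t+1}}$ if $t<h$. Machine $j_h$ was not full, and machines outside $P$ are unaffected. Hence $Y$ is a complete pairing. By monotonicity and subadditivity, each $j\in P$ satisfies
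\[
c_j(Y_j)\le c_j(X_j\cup B_j)\le c_j(X_j)+b_j.
\]
Thus $c(Y)\le c(X)+\sum_{j\in P}b_j$. We choose the paths to minimize this sum. To bound the minimum, consider random paths that move to each child with probability $1/2$.

We claim that if $s$ vertices of a tree are marked, then its random path contains at most $\log_2(1+s)$ marked vertices in expectation. This is clear for a tree with one vertex. For a larger tree, let $\delta\in\{0,1\}$ indicate whether the root is marked, and let the two subtrees contain $s_1$ and $s_2$ marked vertices. By induction and concavity, the expectation is at most
\[
\delta+\frac{\log_2(1+s_1)+\log_2(1+s_2)}{2}
\le\delta+\log_2\Bigl(1+\frac{s-\delta}{2}\Bigr)\le\log_2(1+s),
\]
which proves the claim.

Now mark the vertices in $[r]$. There are at most $2k$ trees and they are disjoint. By concavity again,
\[
\mathbb{E}\,|P\cap[r]|\le2k\log_2\Bigl(1+\frac{r}{2k}\Bigr)
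=\frac{2}{\ln2}\int_0^r\frac{k}{2k+z}\,dz
\le\frac{2}{\ln2}\sum_{j=1}^r\min\{1,k/j\},
\]
where the last step uses $2k+j-1\ge\max\{k,j\}$. Multiply by $b_r-b_{r+1}\ge0$, with $b_{m+1}=0$, and sum over $r\in[m]$. This gives
\[
\mathbb{E}\sum_{j\in P}b_j\le\frac{2}{\ln2}\sum_{j=1}^mb_j\min\{1,k/j\}=\frac{2}{\ln2}\cdot T_k.\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\caption{Pairing Mechanism}\label{alg:pairing}
\KwIn{subadditive costs $c$ and an allocation $B$.}
\KwOut{an envy-free and individually rational outcome $(A,p)$.}
$A\gets$ a minimum-cost permutation of the bundles of $B$\;
\While{$\Delta_k(A)>3T_k$ \textnormal{for some} $k\in[m]$}{
  $X\gets$ a minimum-cost $k$-rearrangement of $A$\;
  $Y\gets$ the complete pairing obtained from $X$ by Lemma~\ref{lem:insert}\;
  $A\gets$ a minimum-cost permutation of the bundles of $Y$\;
}
$p\gets$ the payments of Lemma~\ref{lem:char}\;
\Return{$(A,p)$}
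\end{algorithm}

\thmupper*
\begin{proof}
We analyze Algorithm~\ref{alg:pairing}. Whenever the loop condition is tested, $A$ is a complete pairing with $\Delta_0(A)=0$. A $k$-rearrangement of a complete pairing is a pairing with at most $2k$ missing blocks, so Lemma~\ref{lem:insert} applies to $X$. Since $T_k\ge b_1$ and $2/\ln2<2.9$, each iteration satisfies
\[
c(Y)<c(A)-3T_k+\frac{2}{\ln2}\cdot T_k\le c(A)-\frac{b_1}{10}.
\]
The final permutation does not increase the cost. The initial cost is at most $c(B)\le mb_1$, so there are at most $10m$ iterations, and there are none if $b_1=0$. Each iteration takes polynomial time and $O(m^2)$ value queries.

At termination we have $c(A)\le c(B)$, $\Delta_0(A)=0$, and $\Delta_k(A)\le3T_k$ for all $k\in[m]$. Lemma~\ref{lem:char} gives envy-free and individually rational payments that are at most $3T_1\le3H_mb_1$. The bound on $f(L(A))$ follows from~\eqref{eq:top} and~\eqref{eq:fan}.
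\end{proof}

We turn to the lower bound, beginning with the makespan.

\begin{definition}[Harmonic instance]
For $N\ge1$ and $\Lambda\in(0,\infty]$, the instance $I(N,\Lambda)$ has $N$ machines and $N$ jobs. Job $j$ has size $1/j$. Writing $x(S)$ for the total size of $S$, the costs are $c_i(S)=\min\{\Lambda,\ i\cdot x(S)\}$.
\end{definition}

Assigning job $j$ to machine $j$ shows that the optimal makespan of this instance is at most $1$.

\begin{lemma}\label{lem:harmonic}
If $\Lambda<H_N$, then every envy-free outcome of $I(N,\Lambda)$ has a load equal to $\Lambda$.
\end{lemma}
\begin{proof}
Suppose that all loads of $A$ are below $\Lambda$, so that $c(A)=\sum_i i\cdot x(A_i)$. Move $A_i$ to machine $i-1$ for each $i\ge2$, and move $A_1$ to machine $N$. Since $\sum_ix(A_i)=H_N$, the new cost is at most
\begin{equation}\label{eq:shift}
\Lambda+\sum_{i=1}^N(i-1)\,x(A_i)=c(A)-(H_N-\Lambda).
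\end{equation}
In an envy-free outcome no permutation lowers the cost, because the payments cancel when the envy constraints are summed along the permutation.
\end{proof}

The next lemma transfers lower bounds from the makespan to every symmetric norm. We state it in a form that also serves Sections~\ref{sec:payments} and~\ref{sec:relax}.

\begin{lemma}\label{lem:lift}
Let ``fair'' mean one of envy-free, $\alpha$-envy-free, EF1, or EFX, and let $\theta\in(0,1]$. Suppose that for every $N\in[m]$ and $0<\Lambda<\theta H_N$, there is a submodular instance with $N$ machines and optimal makespan at most $1$ in which every fair outcome has a load of at least $\Lambda$. Then every fair $\beta$-approximation for a symmetric norm $f$ over submodular instances has $\beta\ge\theta\kappa(f)/4$.

The statement remains true for individually rational outcomes if ``submodular'' is replaced by ``additive'' and the loads of the fair outcomes are replaced by their payments.
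\end{lemma}
\begin{proof}
For sorted $b$, set $b_j=0$ for $j>m$, and define the sorted vector $D_Nb=(b_N,b_{2N},\dots,b_{mN})$. We first show that
\begin{equation}\label{eq:dilate}
\theta H_N\cdot f(D_Nb)\le\beta f(b)\qquad\text{for all $N\ge1$ and all sorted $b$.}
\end{equation}
We may assume that $D_Nb\ne0$, so $N\le m$. Fix $0<\Lambda<\theta H_N$. For each $g$ with $b_{gN}>0$, place a copy of the assumed instance on machines $(g-1)N+1,\dots,gN$. The copy has its own jobs, and its costs are multiplied by $b_{gN}$. Each of the $m$ machines incurs an additional cost $W$ for each job from a copy to which the machine does not belong, where $f(W,0,\dots,0)>\beta f(b)$. The resulting instance is submodular, and it is additive if the copies are additive.

Scheduling every copy optimally gives loads that are coordinatewise at most $b$, so $\opt_f\le f(b)$. By the choice of $W$, a $\beta$-approximation keeps every job inside its copy. This also holds in the version for payments, since individual rationality gives $p\ge L(A)$. The outcome restricted to a copy, with payments divided by $b_{gN}$, is then a fair outcome of the assumed instance. Hence copy $g$ has a load, or payment, of at least $\Lambda b_{gN}$. It follows that $\Lambda f(D_Nb)\le\beta f(b)$, and letting $\Lambda\to\theta H_N$ proves~\eqref{eq:dilate}.

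Now let $N$ be the least positive integer with $\theta H_N\ge2\beta$. Then $N\ge2$ and $H_{N-1}<2\beta/\theta$. Applying~\eqref{eq:dilate} repeatedly gives $f(D_N^tb)\le2^{-t}f(b)$ for all $t\ge0$. For every integer $a\ge1$, splitting into groups of $a$ consecutive terms shows that $\sum_{j=a}^{aN-1}1/j\le H_{N-1}$. Therefore
\[
(Qb)_k=\sum_{t\ge0}\ \sum_{j=kN^t}^{kN^{t+1}-1}\frac{b_j}{j}
\le H_{N-1}\sum_{t\ge0}b_{kN^t}=H_{N-1}\sum_{t\ge0}(D_N^tb)_k.
\]
By monotonicity and the triangle inequality, $f(Qb)\le2H_{N-1}f(b)\le(4\beta/\theta)f(b)$. Thus $\kappa(f)\le4\beta/\theta$.
\end{proof}

\thmlower*
\begin{proof}
Apply Lemma~\ref{lem:lift} with $\theta=1$ to the instances of Lemma~\ref{lem:harmonic}.
\end{proof}

\begin{remark}\label{rem:monotone}
Subadditivity cannot be dropped: for arbitrary monotone costs, the price for the makespan is exactly $m$. A minimum-cost permutation of an optimal allocation can be made envy-free, and its total cost is at most $m$ times the optimal makespan. For the lower bound, take $m\ge2$ jobs and $1<\Lambda<m$. Let $c_j(\{j\})=1$ for all $j$, let $c_{j+1}(\{j\})=0$ for $j<m$, and let every other cost of a nonempty set be $\Lambda$. The only allocation with makespan below $\Lambda$ gives job $j$ to machine $j$ for all $j$. A cyclic shift lowers its total cost from $m$ to $\Lambda$, so it cannot be made envy-free.
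\end{remark}

\subsection{Budget-Additive Instances}

We first treat additive costs. Let $X$ and $Y$ be partial allocations of disjoint sets of jobs, and let $X\cup Y$ be their machine-wise union. A $k$-rearrangement of $X\cup Y$ induces $k$-rearrangements of $X$ and of $Y$. So, for additive costs,
\begin{equation}\label{eq:union}
\Delta_k(X\cup Y)\le\Delta_k(X)+\Delta_k(Y).
\end{equation}
The case $k=0$ was observed in~\cite{CFFKO12}.

For a set $J$ of $r$ blocks and an integer $0\le t\le r$, let $G_J(t)$ be the minimum cost of assigning $r-t$ of these blocks to distinct machines. Let $X_J(t)$ be a partial allocation that attains this cost, and set $G_J(t)=0$ for $t>r$. A $k$-rearrangement of $X_J(t)$ assigns at least $r-t-k$ blocks of $J$ to distinct machines. Hence
\begin{equation}\label{eq:layer}
\Delta_k(X_J(t))\le G_J(t)-G_J(t+k)\qquad\text{for all }0\le k\le m.
\end{equation}

\begin{lemma}\label{lem:additive}
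Let the costs be additive. For every set $J$ of $r$ blocks, one can compute in polynomial time a partial allocation $A$ of exactly these blocks with
\[
\Delta_k(A)\le\sum_{j=1}^rb_j\min\{1,k/j\}\qquad\text{for all }0\le k\le m.
\]
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is trivial. For $r\ge1$, let $S(t)=\sum_{j=1}^rb_j\min\{1,t/j\}$. Assigning each block of $J$ to its original machine shows that $G_J(0)+S(0)\le\sum_{j=1}^rb_j$. For $t\ge r$ we have $G_J(t)+S(t)=\sum_{j=1}^rb_j$. So the minimum of $G_J(t)+S(t)$ over all integers $t\ge0$ is attained at some $t<r$. For this $t$, Inequality~\eqref{eq:layer} and minimality give
\[
\Delta_k(X_J(t))\le S(t+k)-S(t)=\sum_{j=t+1}^rb_j\min\{1-t/j,\ k/j\}\le\sum_{j=t+1}^rb_j\min\{1,k/j\}.
\]
Apply the induction hypothesis to the $t$ blocks that $X_J(t)$ leaves out, and combine the two partial allocations using~\eqref{eq:union}. The whole construction solves $O(m^2)$ minimum-cost matching problems.
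\end{proof}

\thmbudget*
\begin{proof}
We construct an envy-free and individually rational outcome with $\max_ip_i\le T_1$ and $\tp_k(L(A))\le T_k$ for all $k\in[m]$. This proves the first statement, by~\eqref{eq:fan} and because $T_m=c(B)$ and $T_1\le H_mb_1$.

Suppose first that some cap is at most $T_1$. Give all jobs to a machine $i$ that minimizes $c_i([n])$, pay it this amount, and pay the other machines nothing. This outcome is envy-free and individually rational. Only machine $i$ can have a nonzero load or payment, and both are at most $T_1\le T_k$.

Suppose now that every cap exceeds $T_1$, and let $a_i$ be the additive function obtained from $c_i$ by removing its cap. Since $b_j\le T_1<\Lambda_j$, we have $a_j(B_j)=b_j$. Apply Lemma~\ref{lem:additive} to the costs $a$ and all $m$ blocks. The resulting allocation $A$ has $\Delta_0(A)=0$ and $\Delta_k(A)\le T_k$ with respect to $a$. Lemma~\ref{lem:char} gives payments that are envy-free for $a$ and satisfy $a_i(A_i)\le p_i\le T_1$. In particular $c_i(A_i)=a_i(A_i)$, so the load bounds follow from~\eqref{eq:top}.

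It remains to check envy-freeness for $c$. If $c_i(A_j)=a_i(A_j)$, the constraint for $i$ and $j$ is unchanged. Otherwise,
\[
c_i(A_j)-p_j=\Lambda_i-p_j>0\ge c_i(A_i)-p_i.
\]

For the makespan, $\kappa(f)=H_m$, so an optimal $B$ gives an $H_m$-approximation. Lemma~\ref{lem:harmonic} with $N=m$ and $\Lambda\to H_m$ shows that no smaller ratio is possible.
\end{proof}

\begin{remark}
Starting from the allocation computed in~\cite{AE05}, Theorem~\ref{thm:budget} gives a polynomial-time envy-free $2q$-approximation for the $\ell_q$ norm on additive instances, for every fixed $q>1$.
\end{remark}

\section{The Payment Minimization Problem}\label{sec:payments}

In this section the costs are additive, and we measure the payments rather than the loads.

\thmpayments*
\begin{proof}
For the lower bounds, consider any allocation $A$ of the additive instance $I(N,\infty)$. Discard $A_1$ and move $A_i$ to machine $i-1$ for each $i\ge2$. This saves $\sum_ix(A_i)=H_N$. By Lemma~\ref{lem:char}, every envy-free and individually rational outcome has a payment of at least $H_N$. Taking $N=m$ gives $\beta^*\ge H_m$ for the maximum norm, which matches Theorem~\ref{thm:budget}. Lemma~\ref{lem:lift} with $\theta=1$ gives $\beta^*\ge\kappa(f)/4$.

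For the upper bound, let $B$ be optimal for $f$. We allocate its blocks in layers. Suppose that a set $J$ of $r\ge1$ blocks remains, and let $s=\lceil r/4\rceil$. Omit the $s-1$ blocks of $J$ with the smallest indices, and assign the others to their original machines. This shows that $G_J(s-1)\le rb_s\le4sb_s$. By averaging, one of the $s$ integers $t\in\{s-1,\dots,2s-2\}$ satisfies
\[
G_J(t)-G_J(t+1)\le4b_s.
\]
Note that $t\le2s-2<r/2$. We take $X_J(t)$ as the next layer and continue with the $t$ remaining blocks.

By~\eqref{eq:layer} and Lemma~\ref{lem:char}, this layer has envy-free and individually rational payments $p'$ that are at most $4b_s$ and are nonzero on at most $r$ machines. Fix $k\in[m]$, and let $h(i)=b_{\lceil i/4\rceil}\min\{1,k/i\}$. Since $h$ is nonincreasing and $r<2(r-t)$,
\[
\tp_k(p')\le4b_s\min\{k,r\}=4r\cdot h(r)\le8\sum_{i=t+1}^rh(i).
\]

Let $A$ be the union of the layers and let $p$ be the sum of their payment vectors. By additivity, $(A,p)$ is envy-free and individually rational. The ranges $\{t+1,\dots,r\}$ of the layers partition $[m]$, so
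\[
\tp_k(p)\le8\sum_{i=1}^mh(i)\le32\sum_{j=1}^mb_j\min\{1,k/j\}=32T_k.
\]
The theorem follows from~\eqref{eq:fan}.
\end{proof}

\section{Relaxations of Envy-Freeness}\label{sec:relax}

\thmrelax*
\begin{proof}
Fix $N\ge1$ and $0<\Lambda<\theta H_N$. We construct a budget-additive instance with $N$ machines and optimal makespan at most $1$, in which every outcome with the given property has a load equal to $\Lambda$. The first claim then follows by taking $N=m$, and the second follows from Lemma~\ref{lem:lift}.

Consider EF1, which is implied by EFX. Split each job of $I(N,\Lambda)$ into $M$ jobs of equal size, where $N^2/M<H_N-\Lambda$. Removing one job lowers any cost by at most $N/M$. So an EF1 outcome violates each envy constraint by at most $N/M$, and no permutation of its bundles saves more than $N^2/M$. If all loads were below $\Lambda$, this would contradict~\eqref{eq:shift}.

Now consider $\alpha$-envy-freeness. We use geometric speed levels, as in lower bounds for online scheduling~\cite{ES00}. Let $d=\lceil2/\alpha\rceil$, and let $K\ge1$ be the largest integer with $1+d+\dots+d^{K-1}\le N$. Then $N<d^{K+1}$, so
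\[
H_N\le1+(K+1)\ln d\le4K\ln d,
\qquad\text{and hence}\qquad
\Lambda<\alpha K/2.
\]
For each level $t\in\{0,\dots,K-1\}$, create $d^t$ jobs of size $d^{-t}$ and $d^t$ machines with cost $\min\{\Lambda,\ d^t\cdot x(S)\}$. Each remaining machine has cost $\Lambda$ for every nonempty set. The optimal makespan is at most $1$, and the total size of the jobs is $K$.

Suppose that an $\alpha$-envy-free outcome has all loads below $\Lambda$. Then the remaining machines are empty. Let $i_t$ be a most loaded machine of level $t$, and let $\lambda_t$ be its load. The total size assigned to level $t$ is at most $d^t\cdot x(A_{i_t})=\lambda_t$, so $\sum_t\lambda_t\ge K$. Add the constraint of $i_{t-1}$ toward $i_t$ for each $1\le t<K$, and the constraint of $i_{K-1}$ toward $i_0$. The payments cancel, and we obtain
\[
\alpha\sum_{t=0}^{K-1}\lambda_t\le\Lambda+\frac1d\sum_{t=1}^{K-1}\lambda_t\le\Lambda+\frac\alpha2\sum_{t=0}^{K-1}\lambda_t.
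\]
Thus $\Lambda\ge\alpha K/2$, which is a contradiction.
\end{proof}

The budget-additive instances in this proof and in Lemma~\ref{lem:harmonic} satisfy $c_i([n])=\Lambda$ for every $i$. Our makespan lower bounds for budget-additive costs therefore also hold under the normalization considered in~\cite{FGNP25}.

\section{Conclusion}

For subadditive costs, the price of envy-freeness for a symmetric norm $f$ lies between $\kappa(f)/4$ and $3\kappa(f)$. It is therefore bounded independently of the number of machines exactly when the dual Hardy operator is. Several questions remain. Is the price for the makespan exactly $H_m$ for all submodular costs, or even for all subadditive costs? Can the whole payment vector be bounded as in Theorem~\ref{thm:payments} when the costs are subadditive? Finally, for additive costs and a general symmetric norm, how far below $\kappa(f)$ does the price of envy-freeness lie?

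\end{document}
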